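# Optimal Regret of Rested Bandits under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic regret is attainable in stochastic bandits with independent rewards or finite Markov arms. We determine the optimal regret when each arm is only known to be a stationary, strongly mixing sequence that advances when pulled. Let the mixing coefficients be bounded by a profile $a(k)$ that decays at least polynomially, and put $\ell_k=\log(e/a(k))$. We show that the optimal regret at horizon $T$ has order

$$
M(T)=\inf_{L\ge1}\Big\{\sum_{k\ge0:\ \ell_k\le L}\frac{L}{\ell_k}+Te^{-L}\Big\}.
$$

This is $T^{1/(1+r)}$ for polynomial mixing with exponent $r$, and $\log T\,\log\log T$ for geometric mixing. For an arbitrary profile, logarithmic regret is possible if and only if $\sum_k1/\ell_k<\infty$. When the series diverges, every policy with logarithmic regret on i.i.d. instances has regret $T^{1-o(1)}$ on one fixed mixing instance. The lower bounds rest on a new stationary process, built as a product of signed operators, whose long runs of zeros create very little dependence across gaps.

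## 1 Introduction

In a stochastic bandit problem with independent rewards, $\Theta(\log T)$ pulls are needed to rule out an inferior arm [15]. In many applications, pulling an arm also changes its internal state, so its successive rewards are dependent. The *rested* model of Anantharam, Varaiya and Walrand [2] describes this situation: an arm advances when pulled and is frozen otherwise.

Logarithmic regret persists for finite Markov arms [2, 22]. Extensions beyond Markov chains use conditions such as $\varphi$-mixing, which require an arm to forget *every* past at a prescribed rate [3, 13, 24]. Strong mixing is a weaker condition that is standard in time series analysis. It allows rare pasts to be remembered for a long time. These pasts matter in a bandit problem, since abandoning the best arm with probability $\delta$ costs order $\delta T$. To our knowledge, the optimal regret under strong mixing has not been determined, even for geometric decay.

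We answer this question with upper and lower bounds that match in $T$. Both come from the number of consecutive observations needed to estimate a mean to fixed accuracy with failure probability of order $e^{-L}$. We show that this number has order

$$
\Psi(L)=\sum_{k\ge0:\ \ell_k\le L}\frac L{\ell_k}.
$$

A median of means, with blocks placed on a Cantor set, attains it. For the converse, we construct a mixing binary process with mean at least $2/3$ whose first $c\Psi(L)$ values all vanish with probability at least $ce^{-L}$.

Specifically, there is a geometrically $\beta$-mixing process that starts with $n$ zeros with probability at least $\exp(-Cn/\log n)$. Hoeffding's inequality fails for this process with every choice of constants. Likewise, no constant enlargement of the UCB exploration bonus prevents nearly linear regret.

**Notations.** Logarithms are natural and $x_+=\max(x,0)$. An *interval* is a nonempty finite set of consecutive integers. The total variation distance is the largest difference between the probabilities of an event. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants for large arguments.

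## 2 Related Work

The closest results concern bandits with dependent rewards and deviation bounds for mixing sequences.

Anantharam et al. [2] obtain asymptotically optimal logarithmic regret for parametric families of finite Markov arms, and Tekin and Liu [22] give finite-time bounds. Our arms need not be Markov, and the learner knows only a bound on their mixing coefficients.

Audiffren and Ralaivola [3] and Grünewälder and Khaleghi [13] study $\varphi$-mixing arms. Zadorozhnyi, Blanchard and Carpentier [24] treat restless arms whose conditional expectations converge in supremum norm, possibly at a polynomial rate. Such conditions yield Hoeffding-type inequalities, which we show are unavailable under strong mixing.

Fan and Glynn [12] show that policies tuned for independent rewards are fragile under autocorrelation, and that enlarging the exploration bonus restores robustness. Hira et al. [14] prove superlogarithmic regret for rarely switching policies that lack prior knowledge of a Markovian bandit. Our lower bound covers all policies, including those that know the mixing profile.

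Merlevède, Peligrad and Rio [16] use Cantor-set blocking to bound the probability of a fixed deviation by $\exp(-cn/(\log n\log\log n))$ under geometric strong mixing. Inserted into an elimination policy, this gives regret $O(\log T\log\log T\log\log\log T)$. We borrow their blocking idea, remove the last factor, and prove that the remaining two are necessary. For polynomial and stretched-exponential profiles, our upper rates in $T$ can also be derived from the inequalities in [17, 19].

Bryc and Dembo [7] prove a large deviation principle when $\alpha(k)\le\exp(-k\log^{1+\delta}k)$. These profiles satisfy our summability criterion. Whenever the criterion fails, our construction rules out even an exponential upper bound on deviations.

**Comparison Summary.** Table 1 lists the dependence models.

| | [2, 22] | [13] | [24] | **This paper** |
|---|---|---|---|---|
| Arms compared | Rested | Restless | Restless | Rested |
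| Dependence | Finite Markov | $\varphi$-mixing | Supremum-norm mixing | $\alpha$- or $\beta$-mixing |
| Forgetting is uniform over pasts | Yes | Yes | Yes | No |

*Table 1: Assumptions in regret bounds for dependent arms.*

**Borrowed Techniques.** Median of means goes back to [18], and phased elimination to [4, 11]. Defining a process algebraically and then proving positivity has precedents in work on one-dependent processes and the local lemma [1, 20, 21]. Our positivity induction is in the style of Erdős and Lovász [10].

## 3 Problem Setup

### 3.1 Rested Arms

There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $X_{i,n}$. A policy selects one arm per round, using past observations and independent randomness.

**Assumption 3.1 (Stationary Bounded Rewards).** Each $(X_{i,n})_{n\in\mathbb Z}$ is stationary, takes values in $[0,1]$, and has mean $\mu_i$.

Our upper bounds allow dependence between arms. Our lower bounds use independent arms.

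### 3.2 Regret

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $N_i(T)$ count the pulls of arm $i$ in $T$ rounds. The regret is

$$
R_T=\sum_i\Delta_i\,\mathbb EN_i(T).
$$

With dependent rewards, this can differ from $\widetilde R_T=T\mu^*-\mathbb E[\text{total reward}]$. Lemma 4.3 compares the two.

## 4 Mixing Conditions

### 4.1 Strong Mixing

For a stationary process and $k\ge1$, define

$$
\alpha(k)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_n,n\le0),\ B\in\sigma(X_n,n\ge k)\big\}.
$$

Let $\beta(k)$ be the total variation distance between the joint law of $(X_n)_{n\le0}$ and $(X_n)_{n\ge k}$ and the product of their laws. Then $\alpha(k)\le\beta(k)$; see [6].

A *profile* is a nonincreasing sequence $a(k)$, $k\ge0$, with $a(0)=1$ and $a(k)\to0$.

**Assumption 4.1 (Strong Mixing).** Every arm satisfies $\alpha(k)\le a(k)$ for all $k\ge1$, where the profile $a$ is known.

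An instance satisfying Assumptions 3.1 and 4.1 is called *admissible*.

### 4.2 The Cost of Confidence

Put $\ell_k=\log(e/a(k))\in[1,\infty]$, so that $\ell_0=1$. For $L\ge1$ and $T\ge1$, define

$$
G(L)=\#\{k\ge0:\ell_k\le L\},\qquad
\Psi(L)=\sum_{k:\,\ell_k\le L}\frac L{\ell_k},\qquad
M(T)=\inf_{L\ge1}\{\Psi(L)+Te^{-L}\}.
$$

The lag $G(L)$ satisfies $a(G(L))<e^{1-L}$. Since $\Psi(L)\ge L$, we have $M(T)\ge1+\log T$. The definition also shows that $M$ is nondecreasing, $M(T)=o(T)$, and $M(KT)\le KM(T)$.

Evaluating the sum gives Table 2.

| $a(k)$ for $k\ge1$ | Order of $\Psi(L)$ | Order of $M(T)$ |
|---|---|---|
| $k^{-r}$, $r>0$ | $e^{L/r}$ | $T^{1/(1+r)}$ |
| $\exp(-k^\gamma)$, $0<\gamma<1$ | $L^{1/\gamma}$ | $(\log T)^{1/\gamma}$ |
| $\exp(-ck)$, $c>0$ | $L\log L$ | $\log T\,\log\log T$ |
| $1/k!$ | $L\log\log L$ | $\log T\,\log\log\log T$ |
| $\exp(-k\log^{1+\delta}k)$, $\delta>0$ | $L$ | $\log T$ |

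*Table 2: Optimal regret for common profiles.*

The matching lower bound needs one mild condition. The upper bound and the criterion for logarithmic regret hold without it.

**Assumption 4.2 (Profile Regularity).** At least one of the following holds:

- (i) $a(k)\le C_ak^{-r}$ for some $C_a,r>0$ and all $k\ge1$;
- (ii) $\Psi(L)\le C_aG(L)$ for some $C_a$ and all $L\ge1$.

Condition (i) covers all of Table 2. Condition (ii) also covers slow profiles such as $1/\log(e+k)$.

### 4.3 Regret in Collected Reward

**Lemma 4.3 (Equivalence of Regret Notions).** Suppose $\sum_kk\,a(k)<\infty$. On an admissible instance with a unique best arm, every policy satisfies
$$
|\widetilde R_T-R_T|\le R_T/2+C,
$$
where $C$ depends only on the instance.

*Proof.* Centered partial sums leave a linear envelope only finitely often in expectation. See Appendix A.1. ∎

## 5 Estimation from Dependent Rewards

### 5.1 Median of Means on a Cantor Set

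Fix an integer $b\ge1$ and a real $L\ge1$. A *level-0 pattern*, or *leaf*, consists of $b$ consecutive indices. For $j\ge1$, a *level-$j$ pattern* consists of two level-$(j-1)$ patterns separated by $G(6\cdot2^j)$ unused indices.

Let $J$ be the largest $j\ge1$ with $6\cdot2^j\le L$, or $J=0$ if there is none. Place 24 level-$J$ patterns in sequence, with $G(L)$ unused indices between neighbors. Average the observations in each leaf, take the median of these averages within each of the 24 patterns, and let $\widehat\mu$ be the median of the 24 results.

The accuracy of this estimator is measured by

$$
w(b)=11\Big(\frac2b\sum_{k=0}^{b-1}a(k)\Big)^{1/2},
$$

which is nonincreasing and tends to zero.

**Lemma 5.1 (Cantor Median of Means).** The estimator spans at most $72(Lb+\Psi(L))$ consecutive observations. For an admissible arm with mean $\mu$,

$$
\mathbb P\big(|\widehat\mu-\mu|>w(b)\big)\le C_0e^{-L},\qquad C_0=2^{29}.
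$$

*Proof.* Each gap makes the mixing error smaller than the bound on the probability that all the leaves beside it fail. An induction over levels is given in Appendix A.2. ∎

### 5.2 A Mixing Process with Long Runs

The next result shows that no estimator can avoid the term $\Psi(L)$.

**Theorem 5.2 (Long Runs).** Under Assumption 4.2, there are a constant $c_1\in(0,1)$ and a stationary $\{0,1\}$-valued process $X$ with $\mathbb EX_0\ge2/3$ and $\beta(k)\le a(k)$ for every $k\ge1$, such that

$$
z(n):=\mathbb P(X_1=\dots=X_n=0)\ge c_1e^{-L}
\quad\text{whenever } L\ge1 \text{ and } 1\le n\le c_1\Psi(L).
$$

Moreover, $z(n)\ge a(2n)/80$ for all $n\ge1$.

*Proof.* Inserting runs of zeros independently accounts for $G(L)$. To reach $\Psi(L)$, we split an interval into cells and apply the signed operator

$$
\mathrm{Id}+\varepsilon\prod_{\text{cells }c}(Z_c-\mathrm{Id}),
$$

where $Z_c$ sets cell $c$ to zero. This operator adds mass to the full run, yet it has no effect on any marginal that omits a cell. Its negative terms involve only shorter runs, and the operators for shorter intervals supply enough mass to offset them. The complete construction is in Appendix A.3. ∎

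For a geometric profile, Theorem 5.2 gives $z(n)\ge\exp(-Cn/\log n)$ for $n\ge2$. By contrast, geometrically ergodic Markov chains satisfy sub-Gaussian deviation bounds [9].

## 6 Rested Bandits: Regret Upper Bounds

Given the horizon $T$, put $M=M(KT)$. Choose $L\in[1,\log(eKT)]$ with

$$
\Psi(L)+KTe^{-L}\le3M. \tag{1}
$$

All arms are active at first. In phase $s=0,1,\dots$, the policy does the following:

1. Set $b_s=2^s\lceil M/L\rceil$.
2. Pull each active arm enough times to compute a new estimate from Lemma 5.1 with parameters $(b_s,L)$.
3. Deactivate every arm whose estimate is more than $2w(b_s)$ below the largest estimate.

The policy stops after $T$ pulls. Define $B(\Delta)=\min\{b:4w(b)<\Delta\}$.

**Theorem 6.1 (Upper Bound).** There is a universal constant $C$ such that, for every profile and every admissible instance,

$$
\mathbb EN_i(T)\le C\big(M(KT)+B(\Delta_i)\log(eKT)\big)\qquad\text{whenever }\Delta_i>0.
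$$

In particular, if $\tau=\sum_{k\ge0}a(k)<\infty$, then

$$
R_T\le C\sum_{i:\Delta_i>0}\Big(\Delta_iM(KT)+\frac{\tau\log(eKT)}{\Delta_i}\Big).
$$

There is also a policy that does not know $T$ and has $R_T=O(M(T))$ on every admissible instance.

*Proof.* Each phase reads a deterministic window of each arm's sequence, so Lemma 5.1 applies despite adaptive sampling. See Appendix A.4. ∎

## 7 Rested Bandits: Regret Lower Bounds

### 7.1 A Matching Bound

Let $\nu_0$ be the instance in which arms $1,\dots,K-1$ always pay $0$ and arm $K$ always pays $1/2$. For $1\le i<K$, form $\nu_i$ by replacing arm $i$ with the process of Theorem 5.2. These instances depend on neither the policy nor the horizon.

**Theorem 7.1 (Lower Bound).** Under Assumption 4.2, there are $c,T_0>0$, depending only on $a$, such that every policy and every $T\ge KT_0$ satisfy

$$
\max_{0\le i<K}R_T(\nu_i)\ge cK\,M(T/K).
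$$

The policy may know $a$, $T$ and the list of instances.

*Proof.* A policy that explores little on $\nu_0$ behaves identically on $\nu_i$ when arm $i$ starts with a long run of zeros. See Appendix A.5. ∎

For fixed $K$, Theorems 6.1 and 7.1 identify $M(T)$ as the optimal order. The order is the same for $\alpha$-mixing and $\beta$-mixing arms.

### 7.2 The Criterion for Logarithmic Regret

**Theorem 7.2 (Logarithmic Regret).** Fix any profile and any $K\ge2$. Some policy has $R_T=O(\log T)$ on every admissible instance if and only if

$$
\sum_{k\ge0}\frac1{\log(e/a(k))}<\infty.
$$

If the series diverges and $K=2$, there is a fixed instance with $\beta(k)\le a(k)$ on which every policy with $R_T(\nu_0)=O(\log T)$ has regret $T^{1-o(1)}$.

*Proof.* The series converges exactly when $\Psi(L)=O(L)$. Appendix A.6 removes Assumption 4.2 and completes the argument. ∎

The second statement applies under geometric mixing to UCB [5] with any fixed exploration constant.

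### 7.3 Unknown Mixing Rates

**Theorem 7.3 (No Adaptation).** Let $K=2$ and $a(k)=k^{-r}$ for $k\ge1$. If $R_T(\nu_0)=O(T^\theta)$ with $0<\theta<1$, then $R_T(\nu_1)=\Omega(T^{1-r\theta})$. Consequently, no policy attains the optimal order for two different polynomial exponents.

*Proof.* The instance $\nu_0$ is admissible for every exponent, so exploration on it cannot depend on $r$. See Appendix A.6. ∎

## 8 Conclusion and Discussion

We have characterized how regret grows with the horizon for strongly mixing rested arms. Logarithmic regret requires slightly more than geometric decay, and policies that insist on it can suffer nearly linear regret otherwise. Our constants are not optimized, and the bounds need not match in $K$ or in the gaps.

Several questions remain:

1. What is the optimal joint dependence on $K$, the gaps and the profile?
2. Does Theorem 7.1 hold for the irregular subpolynomial profiles excluded by Assumption 4.2?
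3. Under geometric strong mixing, does the sample mean itself attain the deviation exponent $n/\log n$?

## A Appendix: Proofs

### A.1 Proof of Lemma 4.3: Equivalence of Regret Notions

**1) A linear envelope.** A bounded, centered, stationary sequence with $\sum_k(k+1)\alpha(k)<\infty$ has partial sums satisfying $\mathbb ES_n^4\le Cn^2$ [23]. Fix $\epsilon>0$. For centered rewards, $|S_n|-\epsilon n$ starts at zero and rises by at most one per step. Therefore

$$
\mathbb E\sup_{n\ge0}(|S_n|-\epsilon n)\le\sum_{n\ge1}\mathbb P(|S_n|>\epsilon n)\le\sum_{n\ge1}\frac C{\epsilon^4n^2}<\infty.
$$

The same bound holds for sums taken backward from the deterministic index $T$.

**2) Comparison.** Write $*$ for the best arm. Since $T\mu^*=\mathbb E\sum_{n=1}^TX_{*,n}$,

$$
\widetilde R_T-R_T=\mathbb E\sum_{n=N_*(T)+1}^T(X_{*,n}-\mu^*)-\sum_{i\ne*}\mathbb E\sum_{n=1}^{N_i(T)}(X_{i,n}-\mu_i).
$$

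By Step 1, its absolute value is at most $2\epsilon\sum_{i\neq*}\mathbb EN_i(T)+C$. Take $\epsilon=\min_{i\ne*}\Delta_i/4$. ∎

### A.2 Proof of Lemma 5.1: Cantor Median of Means

**1) Length.** We have $L/12<2^J\le L$, and $2^J\le L/6$ if $J\ge1$. For $J\ge1$, the gaps inside one level-$J$ pattern have total length

$$
\sum_{j=1}^J2^{J-j}G(6\cdot2^j)
\le2^J\sum_{k:\,\ell_k\le L}\ \sum_{j:\,6\cdot2^j\ge\ell_k}2^{-j}
\le2^J\sum_{k:\,\ell_k\le L}\frac{12}{\ell_k}\le2\Psi(L).
$$

For $J=0$ there are no such gaps. The estimator thus spans at most $24(Lb+2\Psi(L))+23G(L)$ indices. Since $G\le\Psi$, the length bound follows.

**2) One leaf.** Writing $X_n=\int_0^1\mathbf 1\{X_n>x\}\,dx$ gives $|\mathrm{Cov}(X_0,X_k)|\le a(k)$. A leaf average therefore has variance at most $(w(b)/11)^2$. Call a leaf *bad* if its average differs from $\mu$ by more than $w(b)$. By Chebyshev's inequality, this has probability at most $1/121\le\frac12e^{-4}$.

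**3) Sets of leaves.** We claim that every nonempty set $H$ of leaves in a level-$j$ pattern satisfies

$$
\mathbb P(\text{all leaves of }H\text{ are bad})\le\tfrac12e^{-4|H|}.
$$

Step 2 is the case $j=0$. Let $j\ge1$. If $H$ lies in one half of the pattern, the induction hypothesis applies. Otherwise, mixing across the central gap bounds the probability by

$$
\tfrac14e^{-4|H|}+e^{1-6\cdot2^j}\le\tfrac14e^{-4|H|}+\tfrac14e^{-4\cdot2^j}\le\tfrac12e^{-4|H|}.
$$

**4) The medians.** Say that a level-$J$ pattern *fails* if its median differs from $\mu$ by more than $w(b)$. Failure requires at least half of its $N=2^J$ leaves to be bad. By Step 3, its probability is at most $2^Ne^{-2N}\le e^{-N}\le e^{-L/12}$.

If $|\widehat\mu-\mu|>w(b)$, at least 12 patterns fail. For any fixed 12 patterns, eleven applications of the mixing inequality bound the probability that all fail by

$$
e^{-L}+11e^{1-L}\le32e^{-L}.
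$$

There are at most $2^{24}$ choices of these patterns. ∎

### A.3 Proof of Theorem 5.2: Long Runs

We construct two independent stationary random subsets $S,S'$ of $\mathbb Z$ and set

$$
X_n=\mathbf 1\{n\notin S\cup S'\}.
$$

The mixing coefficients of a random set are those of its indicator process. We use two elementary facts:

- A joint law within total variation $\delta$ of some product law is within $3\delta$ of the product of its own marginals.
- The $\beta$-coefficient of a pair of independent processes is at most the sum of their coefficients.

**1) Independent insertions.** Select each interval of length $u$ independently with probability

$$
\lambda_u=\frac{a(u)-a(u+1)}{20u},
$$

and let $S'$ be the union of the selected intervals. Then $\mathbb P(0\in S')\le\sum_uu\lambda_u\le1/20$.

The probability that some selected interval contains both $0$ and $k$ is at most $\sum_{u>k}u\lambda_u\le a(k)/20$. Deleting all such intervals makes the restrictions to $(-\infty,0]$ and $[k,\infty)$ independent. Hence $\beta_{S'}(k)\le3a(k)/20$.

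For $u\ge2n$, at least $u/2$ intervals of length $u$ contain $[1,n]$. Therefore

$$
\mathbb P([1,n]\subseteq S')\ge1-e^{-a(2n)/40}\ge a(2n)/80. \tag{2}
$$

If $2n<G(L)$, then $a(2n)\ge e^{1-L}$. Under Assumption 4.2(ii), the theorem now follows with $S=\varnothing$ and a small enough $c_1$. For the rest of the proof, assume 4.2(i).

**2) A price for each length.** Define

$$
\Phi(x)=\sum_{k\ge0}(x/\ell_k-1)_+.
$$

This function is continuous, vanishes on $[0,1]$, and increases strictly to infinity on $[1,\infty)$. For each integer $u\ge1$, let $p(u)>1$ solve $\Phi(p(u))=20u$. Then

$$
20u\le p(u)\,G(p(u)). \tag{3}
$$

Assumption 4.2(i) gives $G(x)\le1+(C_ae^x)^{1/r}$. By (3), there is a constant $c_0>0$ with $\log u\le c_0p(u)$ for all $u$. Set

$$
D=7c_0+262,\qquad F(u)=Dp(u)-4\log u,
$$

so that

$$
F(u)\ge262\,p(u)+3\log u. \tag{4}
$$

We will construct $S$ so that it contains any given interval of length $u$ with probability at least $e^{-F(u)}$.

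Call a length $u\ge2$ *active* if

$$
F(u)<u\log8\qquad\text{and}\qquad F(u)<F(\lfloor u/2\rfloor)+F(\lceil u/2\rceil).
$$

By (4), an active length exceeds 125. It also satisfies $G(p(u))\ge2$. Otherwise $p(u)=20u+1$, and (4) contradicts the first inequality.

**3) Cells.** For active $u$, write $G=G(p(u))$ and put

$$
g=\Big\lfloor\frac{G+2}4\Big\rfloor\ge\frac G5,\qquad m_u=\max\{1,\lfloor u/g\rfloor\}.
$$

Split each interval of length $u$ into $m_u$ consecutive *cells*. The first $m_u-1$ have length $g$, and the last takes the remainder. Every cell has length at most $2g-1$. If $m_u\ge2$, every cell has length at least $g$. By (3), $m_u\le p(u)$.

Set $\varepsilon_u=2e^{-F(u)}$. By (4), $u\varepsilon_u2^{m_u}\le2u^{-2}e^{-261p(u)}$. Hence, for every $x\ge1$,

$$
\sum_{u\text{ active}:\ p(u)\ge x}u\,\varepsilon_u2^{m_u}\le\frac{e^{-x}}{100}. \tag{5}
$$

**4) Omitting a cell lowers the price.** For a finite set $U\subset\mathbb Z$, let $F[U]$ be the sum of $F(|I'|)$ over its maximal intervals $I'$, with $F[\varnothing]=0$. We claim that every interval $I$ of active length $u$ satisfies

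$$
\sum_{U\subsetneq I\text{ a union of cells}}e^{F[U]}\le2u^{-3}e^{F(u)}. \tag{6}
$$

If $m_u=1$, the left side equals 1 and (4) suffices. Suppose $m_u\ge2$, and put

$$
\rho=\sum_{k:\,\ell_k\le p(u)}\frac1{\ell_k},\qquad\kappa=\frac G\rho.
$$

We have $\Phi(x)\ge\rho x-G$ for all $x$, with equality at $x=p(u)$. Thus

$$
p(v)\le\frac{20v+G}\rho\quad\text{for all }v\ge1,\text{ with equality at }v=u. \tag{7}
$$

In particular, $p(\lfloor u/2\rfloor)+p(\lceil u/2\rceil)\le p(u)+\kappa$. Since $u$ is active and $u>125$,

$$
D\kappa>4\log\frac{\lfloor u/2\rfloor\lceil u/2\rceil}u\ge4\log\frac u5\ge\frac83\log u. \tag{8}
$$

Let $U$ omit $h\ge1$ cells. It has at most $h+1$ maximal intervals, whose lengths $u_j$ sum to at most $u-hg$. By (7) and $20g\ge4G$,

$$
\sum_jp(u_j)\le\frac{20(u-hg)+(h+1)G}\rho\le p(u)-3h\kappa.
$$

Combining this with (8) gives

$$
F[U]\le Dp(u)-8h\log u\le F(u)-4h\log u.
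$$

At most $u^h$ sets omit exactly $h$ cells, and $\sum_{h\ge1}u^{-3h}\le2u^{-3}$. This proves (6).

**5) The operators.** We work with finitely supported signed measures on the finite subsets of $\mathbb Z$, ordered pointwise. Let $Z_U$ be the pushforward under $E\mapsto E\cup U$. These operators commute, preserve order and total mass, and satisfy $Z_UZ_V=Z_{U\cup V}$. For an interval $I$ of length $u$, define

$$
A_I=\begin{cases}
\mathrm{Id}+\frac14(Z_I-\mathrm{Id}),&u=1,\\[2pt]
\mathrm{Id}+\varepsilon_u\prod_{c\text{ a cell of }I}(Z_c-\mathrm{Id}),&u\text{ active},\\[2pt]
\mathrm{Id},&\text{otherwise}.
\end{cases}
$$

Put $\varepsilon_1=1/4$. Each $A_I$ preserves total mass. Since $Z_IZ_c=Z_I$ for $c\subseteq I$, we also have

$$
Z_IA_I=Z_I. \tag{9}
$$

Call a finite family $\mathcal W$ of intervals *closed* if it contains every subinterval of each of its members. Define

$$
P_{\mathcal W}=\Big(\prod_{I\in\mathcal W}A_I\Big)\delta_\varnothing.
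$$

**6) Positivity.** We prove by induction on $|\mathcal W|$ that every closed family satisfies

$$
P_{\mathcal W}\ge0\qquad\text{and}\qquad Z_IP_{\mathcal W}\le e^{F(|I|)}P_{\mathcal W}\quad\text{for all }I\in\mathcal W. \tag{10}
$$

The empty family is immediate. Assume (10) for all closed families smaller than $\mathcal W$.

*Adding one interval.* Let $\mathcal V$ be such a smaller family. Suppose $I\notin\mathcal V$ has active length $u$ and $\mathcal V\cup\{I\}$ is closed. Write $P=P_{\mathcal V}$.

For every $U\subsetneq I$, the maximal intervals of $U$ belong to $\mathcal V$. Applying (10) to them in turn gives $0\le Z_UP\le e^{F[U]}P$. Expanding the product in $A_I$ gives the term $Z_I$, together with one term $\pm Z_U$ for each proper union of cells $U$. By (6), with $\eta_u=4u^{-3}$,

$$
(1-\eta_u)P+\varepsilon_uZ_IP\ \le\ A_IP\ \le\ (1+\eta_u)P+\varepsilon_uZ_IP. \tag{11}
$$

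Thus $A_IP\ge0$. For singletons and inactive lengths, $A_I$ is itself a positive operator. Taking $I$ to be a longest member of $\mathcal W$ proves $P_{\mathcal W}\ge0$.

*Persistence of a domination bound.* In the setting of (11), suppose $Z_HP\le CP$ for some set $H$. Commutativity and (11) give

$$
Z_HA_IP\le C\big[(1+\eta_u)P+\varepsilon_uZ_IP\big]\le C\,\frac{1+\eta_u}{1-\eta_u}\,A_IP. \tag{12}
$$

*Singletons and active lengths.* Fix $H\in\mathcal W$ whose length $v$ is 1 or active. The family $\mathcal V=\{I\in\mathcal W:I\not\supseteq H\}$ is closed and smaller than $\mathcal W$, and $\mathcal V\cup\{H\}$ is closed. Using (11), or the definition of $A_H$ when $v=1$, and then (9), we obtain

$$
A_HP_{\mathcal V}\ge\varepsilon_vZ_HP_{\mathcal V}=\varepsilon_vZ_HA_HP_{\mathcal V}.
$$

So the domination bound for $Z_H$ holds for the family $\mathcal V\cup\{H\}$ with constant $1/\varepsilon_v$.

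Now add the members of $\mathcal W$ that strictly contain $H$, in order of increasing length. Each intermediate family is closed. Inactive lengths change nothing, and (12) applies to each active length. At most $u$ intervals of length $u$ contain $H$, so the constant grows by a factor of at most

$$
\prod_{u>125}\Big(\frac{1+\eta_u}{1-\eta_u}\Big)^u\le\exp\Big(12\sum_{u>125}u^{-2}\Big)<2.
$$

Hence $Z_HP_{\mathcal W}\le(2/\varepsilon_v)P_{\mathcal W}$. This constant equals $e^{F(v)}$ for active $v$, and equals $8\le e^{F(1)}$ for $v=1$.

*Inactive lengths.* We use induction on $v=|H|\ge2$. If $F(v)\ge v\log8$, factor $Z_H$ into singletons. Otherwise $F(v)\ge F(\lfloor v/2\rfloor)+F(\lceil v/2\rceil)$, and we factor $Z_H$ into its two halves. This completes the proof of (10).

**7) The stationary limit.** Fix a finite set $V\subset\mathbb Z$. Restricting random sets to $V$ replaces each $Z_U$ by $Z_{U\cap V}$. Write $A_I^V$ for the resulting operators, and use the operator norm induced by the $\ell^1$ norm on measures. For active $u=|I|$,

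$$
\|A_I^V-\mathrm{Id}\|\le\varepsilon_u2^{m_u},\qquad\text{and}\qquad A_I^V=\mathrm{Id}\ \text{ if some cell of }I\text{ misses }V. \tag{13}
$$

At most $u|V|$ intervals of length $u$ meet $V$. By (5), the product over all intervals,

$$
P^V=\Big(\prod_IA_I^V\Big)\delta_\varnothing,
$$

therefore converges absolutely. It is the limit of the restrictions of $P_{\mathcal W_N}$, where $\mathcal W_N$ consists of all subintervals of $[-N,N]$. By (10), it is a probability measure.

The laws $P^V$ are consistent and translation invariant, so Kolmogorov's extension theorem defines a stationary random set $S$. Evaluating (10) on the event $\{E:E\supseteq[1,n]\}$ and passing to the limit gives

$$
\mathbb P([1,n]\subseteq S)\ge e^{-F(n)}\ge e^{-Dp(n)}. \tag{14}
$$

For $V=\{0\}$, the only nontrivial factors come from the singleton $\{0\}$ and from active intervals that contain $0$ and have one cell. Each such factor inserts $0$ with probability $\varepsilon_u$. By (5),

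$$
\mathbb P(0\notin S)\ge\frac34\Big(1-\sum_{u\text{ active}}u\varepsilon_u\Big)\ge\frac34\cdot\frac{99}{100}.
$$

**8) Mixing.** Fix $k\ge1$ and $N\ge1$. Let $V=V_-\cup V_+$, where $V_-=[-N,0]$ and $V_+=[k,k+N]$. Define $Q$ in the same way as $P^V$, but omit all intervals that contain both $0$ and $k$.

The remaining members of each $\mathcal W_{N'}$ form a closed family, so $Q$ is a probability measure. No remaining interval meets both $V_-$ and $V_+$. Hence $Q$ is the product of its marginals on these two sets.

Consider an omitted interval $I$ with $A_I^V\ne\mathrm{Id}$. Its length $u$ is active. By (13), none of its cells lies strictly between $0$ and $k$, so $[0,k]$ meets at most two cells. It follows that

$$
k+1\le2(2g-1)\le G(p(u)),
$$

which means $\ell_k\le p(u)$. At most $u$ intervals of length $u$ are omitted. By (5) and (13), the sum $\delta$ of $\|A_I^V-\mathrm{Id}\|$ over the omitted intervals is at most $a(k)/100$. Therefore

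$$
\|P^V-Q\|_1\le e^\delta-1\le2\delta.
$$

So $P^V$ is within total variation $\delta$ of a product law. Letting $N\to\infty$ gives $\beta_S(k)\le3a(k)/100$.

**9) Conclusion.** Steps 1, 7 and 8 give

$$
\beta_X(k)\le\Big(\frac3{20}+\frac3{100}\Big)a(k)\le a(k),\qquad
\mathbb EX_0\ge\frac34\cdot\frac{99}{100}\cdot\frac{19}{20}>\frac23.
$$

Apply the inequality $x\le D(x/D-1)_++D$ to each term of $\Psi(L)$. This yields

$$
\Psi(L)\le D\,\Phi(L/D)+D\,G(L).
$$

Let $c_1=1/(40D)$ and $1\le n\le c_1\Psi(L)$. Then $\Phi(L/D)\ge20n$ or $G(L)\ge20n$.

- In the first case $Dp(n)\le L$, and (14) gives $z(n)\ge e^{-L}$.
- In the second case $a(2n)\ge e^{1-L}$, and (2) gives $z(n)\ge c_1e^{-L}$.

The last assertion of the theorem is (2). ∎

### A.4 Proof of Theorem 6.1: Upper Bound

**1) Choice of $L$.** Put $L_1=\log(eKT)$. The function $\Psi(L)+KTe^{-L}$ is at most $2\Psi(L_1)$ at $L_1$, and at least $\Psi(L_1)$ for $L\ge L_1$. Its infimum over $[1,L_1]$ is therefore at most $2M$, so (1) can be satisfied.

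Since $L\le L_1\le M$, we have $Lb_s\le2^{s+1}M$. By Lemma 5.1, phase $s$ pulls each active arm at most $360\cdot2^sM$ times.

**2) Deterministic windows.** Every arm active in phase $s$ has received the same deterministic number of earlier pulls. We may therefore define the phase-$s$ estimate of every arm from the corresponding window, whether or not the policy observes it. Each estimate errs by more than $w(b_s)$ with probability at most $C_0e^{-L}$.

**3) Elimination.** Fix an arm with $\Delta_i>0$, and let $s_i$ be the first $s$ with $b_s\ge B(\Delta_i)$. Suppose all $K(s_i+1)$ estimates through phase $s_i$ are accurate. Then no optimal arm is deactivated in these phases. Since $\Delta_i>4w(b_{s_i})$, arm $i$ is not pulled after phase $s_i$. Using (1),

$$
\mathbb EN_i(T)\le720\cdot2^{s_i}M+(s_i+1)C_0KTe^{-L}\le(720+3C_0)\,2^{s_i}M.
$$

If $s_i\ge1$, then $2^{s_i-1}M/L\le b_{s_i-1}<B(\Delta_i)$. In all cases $2^{s_i}M\le M+2LB(\Delta_i)$, which proves the first bound.

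If $\tau<\infty$, then $w(b)\le11\sqrt{2\tau/b}$ and $B(\Delta)\le3873\,\tau/\Delta^2$. This proves the second bound.

**4) Unknown horizon.** We use a version of the doubling trick [8] that reuses observations. Let $j_0$ be the least integer with $2^{j_0}\ge M(K)$. For $j\ge j_0$, let $T_j$ be the largest integer with $M(KT_j)\le2^j$.

Simulate the policies with horizons $T_{j_0},T_{j_0+1},\dots$ in turn. Each simulation reads every arm's sequence from index 1, using stored rewards, and makes a real pull only when it needs a new reward. Step 3 applies to each simulation unchanged.

When simulation $j$ ends, at least $T_j$ real pulls have been made. Let $j$ be the first index with $T_j\ge T$. Then $2^j\le2M(KT)$, and $N_i(T)$ is at most the total number of simulated pulls of arm $i$ through simulation $j$. Since $\log(eKT_{j'})\le M(KT_{j'})\le2^{j'}$,

$$
\mathbb EN_i(T)\le C(1+B(\Delta_i))\sum_{j'=j_0}^j2^{j'}\le4CK(1+B(\Delta_i))\,M(T).\qquad∎
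$$

### A.5 Proof of Theorem 7.1: Lower Bound

**1) Coupling two instances.** On $\nu_0$, some arm $i<K$ has $\mathbb EN_i(T)\le2R_T(\nu_0)/(K-1)$. Put

$$
n=\Big\lfloor\frac{4R_T(\nu_0)}{K-1}\Big\rfloor+1.
$$

By Markov's inequality, $N_i(T)\le n$ on $\nu_0$ with probability at least $1/2$. This event depends only on the policy's random seed.

Run the policy on $\nu_i$ with the same seed. If this event occurs and $X_1=\dots=X_n=0$, the two runs coincide. The two events are independent, and every arm other than $i$ has gap at least $1/6$ in $\nu_i$. Hence

$$
R_T(\nu_i)\ge\frac{(T-n)\,z(n)}{12}. \tag{15}
$$

**2) Balancing the two regrets.** Let $M=M(T/K)$ and $L=\log(2T/(KM))$. For $T/K$ large enough, we have $L\ge1$ and $4/c_1\le M\le T$. Since $(T/K)e^{-L}=M/2$, the definition of $M$ gives $\Psi(L)\ge M/2$.

If $n>c_1M/2$, then

$$
R_T(\nu_0)\ge\frac{(K-1)(n-1)}4\ge\frac{c_1KM}{32}.
$$

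Otherwise $n\le c_1\Psi(L)$ and $n\le T/2$. Theorem 5.2 and (15) then give

$$
R_T(\nu_i)\ge\frac T{24}\,c_1e^{-L}=\frac{c_1KM}{48}.\qquad∎
$$

### A.6 Proofs of Theorems 7.2 and 7.3: Logarithmic Regret and Adaptation

**1) Convergent series.** If $\sum_k1/\ell_k<\infty$, then $\Psi(L)=O(L)$. Taking $L=\log T$ gives $M(T)=O(\log T)$, and Theorem 6.1 supplies the policy.

**2) Reduction to polynomial decay.** Suppose the series diverges. Put $a'(0)=1$ and $a'(k)=\min\{a(k),1/k\}$ for $k\ge1$, so that $\ell'_k=\max\{\ell_k,\log(ek)\}$.

The series $\sum_k1/\ell_k'$ also diverges. If it converged, monotonicity would give $k/\ell'_k\to0$. Then $\ell'_k=\ell_k$ for all large $k$, a contradiction. Every instance admissible for $a'$ is admissible for $a$. We may therefore replace $a$ by $a'$ and assume 4.2(i).

**3) Divergent series.** Now $\Psi(L)/L\to\infty$. Suppose $R_T(\nu_0)=O(\log T)$, so that the integer $n$ in (15) is $O(\log T)$. For any fixed $\theta>0$, we have $n\le c_1\Psi(\theta\log T)$ for all large $T$. Theorem 5.2 and (15) give

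$$
\max_{1\le i<K}R_T(\nu_i)\ge\frac{c_1}{24}\,T^{1-\theta}\qquad\text{for all large }T.
$$

Thus the regret cannot be logarithmic on all of these finitely many instances. For $K=2$, the same bound gives $R_T(\nu_1)=T^{1-o(1)}$. This proves Theorem 7.2.

**4) Polynomial profiles.** Let $K=2$ and $a(k)=k^{-r}$. Then $z(n)\ge(2n)^{-r}/80$. If $R_T(\nu_0)=O(T^\theta)$ with $0<\theta<1$, then $n=O(T^\theta)$, and (15) gives $R_T(\nu_1)=\Omega(T^{1-r\theta})$.

A policy of optimal order for an exponent $r'>r$ satisfies this hypothesis with $\theta=1/(1+r')$. On the instance $\nu_1$ for exponent $r$, its regret exponent is at least

$$
1-\frac r{1+r'}>\frac1{1+r}.
$$

This proves Theorem 7.3. ∎
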